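\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\R{\mathcal{R}}
\def\B{\mathcal{B}}

\begin{document}
\title{How Many Covariates Can Family-wise Error Rate Control Use?\\ Thresholds in a Two-Group Model with Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariate-adaptive multiple testing learns from the data which annotations predict signals. We determine how many covariates can be used in this way, up to an arbitrarily small power of the number of hypotheses. The model has independent hypotheses, rare signals, an arbitrary non-increasing alternative p-value density, and $d$ standard Gaussian covariates whose mean is shifted in an unknown direction under the alternative. Let $N_p$ and $N_x$ be the expected sums of squares of one minus the local false discovery rate, computed without and with the covariates. If the other parameters are known and the oracle's number of discoveries diverges, the power of the oracle weighted Bonferroni rule is attained, with finite-sample family-wise error rate control, in polynomial time for $d$ below $N_p$ and by exhaustive search for $d$ below $N_x$. For $d$ above $N_x\vee1$, on average over the shift, every procedure has asymptotically the same power and error rates as one that ignores the covariates. Our main result is that, under the partite hypergraph planted clique conjecture, this holds for every polynomial-time procedure as soon as $d$ is above $N_p\vee1$. The two thresholds can differ by a polynomial factor, as can the numbers of discoveries. Under the same conjecture we find a third threshold, which can be polynomially smaller, for procedures that learn from censored p-values.
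\end{abstract}

\section{Introduction}

A genome-wide association study tests millions of hypotheses and usually controls the family-wise error rate (FWER), the probability of at least one false rejection. Each hypothesis comes with functional annotations, and power can be gained by moving the error budget towards the promising ones. Which combination of annotations is promising has to be learned, typically from the p-values that are being tested.

Optimal weights for known alternatives go back to Spj{\o}tvoll (1972), and were developed for genetics by Roeder and Wasserman (2009) and Dobriban et al.\ (2015). Ignatiadis and Huber (2021) showed that weights learned on independent folds keep finite-sample FWER control. For the false discovery rate (FDR), Lei and Fithian (2018) allow arbitrary learning from masked p-values, and Durand (2019) proved asymptotic optimality of learned weights for a fixed number of groups. Boca and Leek (2018) and Li and Barber (2019) learn from the censored p-values $\I(p_i>\gamma)$. Zhou, Zhang and Chen (2021) brought this device to the FWER. They fit a logistic model for the null probability by an EM algorithm, prove asymptotic validity in fixed dimension, and analyze the UK Biobank data with 75 annotations.

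Their work aims at three things together: many covariates, optimal weights and fast computation. We ask when the three are compatible. We study their logistic model with $d$ Gaussian covariates and $m$ hypotheses, a fraction $\varepsilon$ of which are signals. Let $H_i=1$ indicate a signal. The answer is given by
\begin{equation}\label{eq-N}
m\varepsilon^2\ \le\ N_p=m\,\E\{\P(H_i=1\mid p_i)^2\}\ \le\ N_x=m\,\E\{\P(H_i=1\mid p_i,x_i)^2\}.
\end{equation}
In the following summary, ``below'' and ``above'' mean by a factor $m^c$ for some fixed $c>0$, and in the negative results a threshold smaller than one is replaced by one.
\begin{itemize}
\item \emph{The statistical threshold is $N_x$.} Suppose that only the direction of the covariate effect is unknown and that the oracle's number of discoveries diverges. For $d$ below $N_x$, a procedure with exact FWER control makes a fraction $1-o(1)$ of the discoveries of the oracle weighted Bonferroni rule. For $d$ above $N_x$, no procedure gains from the covariates, on average over that effect.
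\item \emph{The computational threshold is $N_p$}, assuming the partite hypergraph planted clique conjecture. Below it, oracle power is attained by a weighted average of the covariates. Above it, every polynomial-time procedure has asymptotically the same power, FWER and FDR as when it is run on simulated covariates. This holds for every efficiently computable alternative density. If the weights are learned from censored p-values, the threshold falls to $m\varepsilon^2$.
\end{itemize}
Thus exhaustive search can learn from signals that become visible only with the help of the covariates, whereas an efficient procedure is limited by the evidence already present in the p-values.

We know of no earlier computational lower bound for covariate-adaptive multiple testing. The closest results concern learning from weak labels. Yi et al.\ (2016) and Diakonikolas et al.\ (2023) prove statistical-query bounds for Gaussian mixtures and halfspaces with noisy labels, and Azar and Nadler (2024) prove low-degree bounds for semi-supervised classification. These apply to restricted classes of algorithms. Reductions from planted clique (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan and Bresler, 2020) cover all efficient algorithms, but two obstacles arise here. First, for $d$ between $N_p$ and $N_p^2$ it is easy to \emph{detect} that the covariates are informative, so hardness cannot come from comparing the data with pure noise. Such gaps between detection and recovery were studied through low-degree polynomials by Schramm and Wein (2022) and Li (2026), and for part of the conjectured range by a reduction of Bresler and Jiang (2023). Second, the FWER is built from events of probability about $1/m$, so the usual additive error $o(1)$ is of no use. Lemmas \ref{lem-peel} and \ref{lem-amp} address these two obstacles.

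\section{Methodology}

\subsection{The setup}
Write $\|\cdot\|$ for the Euclidean or spectral norm, and $a\vee b$ and $a\wedge b$ for the maximum and minimum. Given $\beta\in\mathbb{R}^d$, the triples $(H_i,p_i,x_i)$, $i=1,\dots,m$, are independent, with
\begin{equation}\label{eq-model}
H_i\sim\text{Bern}(\varepsilon),\quad p_i\mid H_i=0\sim\text{Unif}[0,1],\quad p_i\mid H_i=1\sim f_1,\quad x_i\mid H_i,p_i\sim N(H_i\beta,I_d).
\end{equation}
The log-odds of $\P(H_i=0\mid x_i)$ are affine in $x_i$, so this is a correctly specified case of the model of Zhou et al.\ (2021). Let $F_1$ be the distribution function of $f_1$, let $s=m\varepsilon$, and let $X$ be the $m\times d$ matrix of covariates. The strength of the covariates is a number $L$, and
$$\B=\{\beta:\ |\|\beta\|-\sqrt L|\le\log^{-2}m\}.$$
The level $\alpha\in(0,1)$ is fixed. All other parameters may depend on $m$, which is even and tends to infinity.

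\begin{assumption}\label{ass-model}
The density $f_1$ is non-increasing, $\varepsilon\to0$, $d\le m$ and $1\le L\le\log^2m$.
\end{assumption}

Let $q_i=\P(H_i=1\mid p_i)=\varepsilon f_1(p_i)/\{1-\varepsilon+\varepsilon f_1(p_i)\}$. In (\ref{eq-N}), $N_x$ is computed with $\beta$ known and $\|\beta\|^2=L$. A procedure is a possibly randomized map from $(p,X)$ to a rejection set $\R$. It may depend on $(\varepsilon,f_1,L)$ but not on $\beta$. It makes $S$ true and $V$ false rejections, and $R=S+V$.

\subsection{Optimal rejection rule}
The Bonferroni rule makes $S_B=sF_1(\alpha/m)$ true rejections on average. An oracle who knows $\beta$, with $\|\beta\|^2=L$, can use thresholds that depend on $x_i$ and have expected sum at most $\alpha$. Since $F_1$ is concave, nothing is lost by taking them to be a function $t:\mathbb{R}\to[0,1]$ of $\beta^\T x_i/\sqrt L$. With $Z\sim N(0,1)$ independent of $H\sim\text{Bern}(\varepsilon)$, the oracle's power is
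\begin{equation}\label{eq-oracle}
S^*=\sup\Big[s\,\E F_1\{t(Z+\sqrt L)\}:\ m\,\E\,t(Z+H\sqrt L)\le\alpha\Big].
\end{equation}
This is the weighted Bonferroni form of the program of Zhou et al.\ (2021), whose constraint also discounts each threshold by the null probability.

When $S^*\to\infty$, we fix a step function $t$ with $m^{O(1)}$ steps that vanishes outside $[-2\log m,2\log m]$, has $\sup t=o(1)$, and meets the constraint and attains the supremum in (\ref{eq-oracle}) up to factors $1+o(1)$. Section \ref{sec-thm1} shows that one exists.

\subsection{A feasible procedure}
We use the cross-weighting of Ignatiadis and Huber (2021). Split the hypotheses into two fixed folds of size $m/2$.

\begin{algo}\label{alg1}
For each fold, compute a unit vector $\hat e$ from the other fold in one of two ways.
\begin{itemize}
\item[(a)] Take $\hat e$ proportional to $\sum_iq_ix_i$.
\item[(b)] Take $\hat e$ proportional to the maximizer of the likelihood over a minimal $1/m$-net of $\B$.
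\end{itemize}
Set $\hat t_i=t(\hat e^\T x_i)\,[1\wedge\alpha/\{2\sum_jt(\hat e^\T x_j)\}]$, where $j$ ranges over the fold of $i$. Reject when $p_i\le\hat t_i$.
\end{algo}

Version (a) takes polynomial time, while (b) examines $e^{O(d\log m)}$ points. The next procedure takes polynomial time and needs no knowledge of $\varepsilon$, $f_1$ or $L$.

\begin{algo}\label{alg2}
Let $J_0=\lceil\log_2m\rceil$. For each fold and $j=0,\dots,J_0$, let $\hat e_j$ be the direction of $\sum_i\I(p_i\le2^{-j})x_i$ in the other fold, chosen arbitrarily if the sum is empty. Let $r_{ij}$ be the rank of $\hat e_j^\T x_i$ in its fold, in decreasing order. Reject when
$$p_i\le\hat t_i=\frac{\alpha}{2(J_0+1)(1+\log m)}\sum_{j=0}^{J_0}\frac1{r_{ij}}.$$
\end{algo}

\section{Statistical and computational thresholds}

The validity of these procedures does not depend on (\ref{eq-model}).

\begin{proposition}\label{pro-valid}
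Let the true nulls be fixed. Suppose that each null p-value is super-uniform given all covariates and the p-values of the other fold. Then Algorithms \ref{alg1} and \ref{alg2} satisfy $\text{FWER}\le\E V\le\alpha$.
\end{proposition}

\begin{theorem}\label{thm-upper}
Suppose that (\ref{eq-model}) and Assumption \ref{ass-model} hold and that $S^*\to\infty$. Fix $c>0$. Uniformly over $\beta\in\B$:\\
(i) if $d\le m^{-c}N_p$, Algorithm \ref{alg1}(a) has $\E S\ge\{1-o(1)\}S^*$;\\
(ii) if $d\le m^{-c}N_x$, Algorithm \ref{alg1}(b) has $\E S\ge\{1-o(1)\}S^*$;\\
(iii) if $d\le m^{-c}N_p$, Algorithm \ref{alg2} has $\E S\ge c'S^*/\log^2m$ for large $m$, where $c'>0$ depends only on $\alpha$.
\end{theorem}

For the converse results, we draw $\beta\sim N\{0,(L/d)I_d\}$ and include this draw in all probabilities. When $d\ge m^c$, it lies in $\B$ with probability $1-O(m^{-C})$ for every $C$.

Polynomial time means $m^{O(1)}$ operations in the real-number model that is customary for Gaussian reductions, with access to uniform and normal random numbers. A program may contain polynomially many constants that depend on $m$. In statements about polynomial time, we require that $f_1$ can be evaluated and sampled in polynomial time.

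Consider $\kappa\nu$ vertices, divided into $\kappa$ known parts of size $\nu$. Under the null law, each set of $h$ vertices is a hyperedge independently with probability $1/2$. Under the planted law, one vertex is also chosen uniformly from each part, and every set of $h$ chosen vertices is made a hyperedge.

\begin{assumption}\label{ass-hpc}
For every fixed $h\ge3$ and $\delta>0$, there is no sequence with $\kappa\to\infty$ and $\nu\ge\kappa^{1+\delta}$ along which tests running in time polynomial in $\kappa\nu$ distinguish these laws with both error probabilities tending to zero.
\end{assumption}

This is the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3), for the model of computation above. We need it only for cliques polynomially smaller than the square root of the number of vertices, and only for tests with vanishing error.

For a fixed $C>0$, write $P\simeq P'$ if $(P+m^{-C})/(P'+m^{-C})\to1$. The key step says that the data do not help to tell the covariates of a new signal from those of a new null, even on events of polynomially small probability.

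\begin{proposition}\label{pro-key}
Suppose that (\ref{eq-model}) and Assumption \ref{ass-model} hold, with $\beta\sim N\{0,(L/d)I_d\}$. Fix $c,C>0$ and an integer $k\ge1$. Let $D$ be a sequence of randomized tests, and suppose that either\\
(A) $d\ge m^c(N_x\vee1)$; or\\
(B) $d\ge m^c(N_p\vee1)$, Assumption \ref{ass-hpc} holds, and $D$ runs in polynomial time.\\
Then, with $g\sim N(0,I_d)$ independent of everything else,
\begin{equation}\label{eq-key}
\P\{D(p,X,\sqrt k\beta+g)=1\}\simeq\P\{D(p,X,g)=1\}.
\end{equation}
\end{proposition}

The \emph{covariate-free version} of a procedure discards $X$, simulates a replacement from the conditional law of $X$ given $p$, and runs the procedure on the replacement. It is a randomized function of the p-values alone. We mark its characteristics by primes.

\begin{theorem}\label{thm-lower}
Suppose that (\ref{eq-model}) and Assumption \ref{ass-model} hold, with $\beta\sim N\{0,(L/d)I_d\}$. Fix $c>0$ and consider a sequence of procedures. Suppose that either\\
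(A) $d\ge m^c(N_x\vee1)$; or\\
(B) $d\ge m^c(N_p\vee1)$, Assumption \ref{ass-hpc} holds, and the procedures run in polynomial time.\\
Then:\\
(i) the procedure is matched by its covariate-free version, in that
\begin{align*}
\E S&=\{1+o(1)\}\E S'+o(1), &\text{FWER}&=\text{FWER}\,'+o(1),\\
\E V&=\{1+o(1)\}\E V'+o(1), &\text{FDR}&=\text{FDR}\,'+o(1);
\end{align*}
(ii) if $\E V\le\alpha+o(1)$, then $\E S\le\{1+o(1)\}S_B+o(1)$;\\
(iii) with no assumption on the error rate, $S\,\I(V=0)=O_\P(1+S_B)$.
\end{theorem}

Theorems \ref{thm-upper} and \ref{thm-lower}(ii) describe an all-or-nothing transition. Below the relevant threshold the full oracle power is available. Above it, the Bonferroni rule cannot be improved even by a constant factor, provided that $S_B$ stays away from zero. Part (ii) is stated for $\E V$ because rejecting everything with probability $\alpha$ controls the FWER and has $\E S=\alpha s$. Part (iii) covers such procedures: whenever they avoid a false rejection, their discoveries are at most of the Bonferroni order. Part (i) applies equally to FDR procedures.

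Fix $\gamma\in(0,1)$ and let $y_i=\I(p_i>\gamma)$. Call a procedure \emph{censored} if it rejects when $p_i\le\hat t_i(y,X)$. The procedure of Zhou et al.\ (2021) has this form when $\gamma$ and the initial values of the EM algorithm are fixed in advance.

\begin{corollary}\label{cor}
Suppose that (\ref{eq-model}) and Assumptions \ref{ass-model} and \ref{ass-hpc} hold, with $\beta\sim N\{0,(L/d)I_d\}$. If $d\ge m^c(m\varepsilon^2\vee1)$, every polynomial-time censored procedure with $\E V\le\alpha+o(1)$ has $\E S\le\{1+o(1)\}S_B+o(1)$. Conversely, in the setting of Theorem \ref{thm-upper} with $d\le m^{-c}m\varepsilon^2$, Algorithm \ref{alg1} with $\hat e$ proportional to $\sum_ix_i$ is censored and has $\E S\ge\{1-o(1)\}S^*$.
\end{corollary}

\begin{example}\label{ex}
Let the p-values be one-sided and come from $N(\mu H_i,1)$ scores. Put $\varepsilon=m^{-a}$, $\mu^2=2r_1\log m$ and $L=2r_2\log m$, with $0<a<1$ and $r_1,r_2>0$. Then $N_p=m^{\psi(r_1)+o(1)}$ and $N_x=m^{\psi(r_1+r_2)+o(1)}$, where
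$$\psi(r)=\begin{cases}1-2a+2r,&r\le a/3,\\ 1-(a+r)^2/(4r),&a/3<r<a,\\ 1-a,&r\ge a.\end{cases}$$
The three thresholds are polynomially separated whenever $r_1<a<1/2$. For $(a,r_1,r_2)=(0.4,0.09,0.36)$ their exponents are $0.2$, $0.38$ and $0.6$, while $S_B=m^{0.11+o(1)}$ and $S^*\ge m^{0.35+o(1)}$. Table \ref{tab} shows the consequences.
\end{example}

\begin{table}[h]\centering
\caption{Exponent of the largest $\E S$ subject to $\E V\le\alpha$ in Example \ref{ex}. The entries marked $*$ use Assumption \ref{ass-hpc}}\label{tab}
\begin{tabular}{|l|cccc|}\hline
&$d=m^{0.1}$&$d=m^{0.3}$&$d=m^{0.5}$&$d=m^{0.7}$\\\hline
Censored, polynomial time&$\ge0.35$&$0.11^*$&$0.11^*$&$0.11$\\
Polynomial time&$\ge0.35$&$\ge0.35$&$0.11^*$&$0.11$\\
Unrestricted&$\ge0.35$&$\ge0.35$&$\ge0.35$&$0.11$\\\hline
\end{tabular}
\end{table}

In every column of the table the covariates are detectably informative. Indeed, $\|\sum q_ix_i\|^2/\sum q_i^2$ is $\chi^2_d$ when $\beta=0$ and has noncentrality about $N_pL\gg\sqrt d$ otherwise. A highly significant enrichment test therefore does not imply that weighting can increase power.

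\section{Discussions}
The results have several limitations. The power statements assume independent hypotheses and Gaussian covariates with a known null distribution. The lower bounds persist, as worst-case statements, in any larger model, but Theorem \ref{thm-upper} would need new arguments there. Lemma \ref{lem-hint} gives $N_x\le e^LN_p$, so a polynomial gap between these two thresholds requires $L$ of order at least $\log m$. The loss from censoring has no such requirement. The computational results are conditional, and the order of the hypergraph in the reduction grows as $c$ decreases. Finally, we have not treated the windows $d=N_pm^{o(1)}$ and $d=N_xm^{o(1)}$, or sparse $\beta$, and the asymptotic results do not give a numerical limit on $d$ for a particular study.

\section*{References}
{\small\setlength{\parindent}{0pt}
Azar, E. and Nadler, B. (2024). Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335.

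Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.

Boca, S. M. and Leek, J. T. (2018). A direct approach to estimating false discovery rates conditional on covariates. \emph{PeerJ} 6.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Bresler, G. and Jiang, T. (2023). Detection-recovery and detection-refutation gaps via reductions from planted clique. arXiv:2306.17719.

Diakonikolas, I., Diakonikolas, J., Kane, D., Wang, P. and Zarifis, N. (2023). Near-optimal bounds for learning Gaussian halfspaces with random classification noise. \emph{NeurIPS}.

Dobriban, E., Fortney, K., Kim, S. K. and Owen, A. B. (2015). Optimal multiple testing under a Gaussian prior on the effect sizes. \emph{Biometrika} 102.

Durand, G. (2019). Adaptive p-value weighting with power optimality. \emph{Electron. J. Statist.} 13.

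Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.

Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. \emph{STOC}.

Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{J. R. Statist. Soc. B} 83.

Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Statist. Soc. B} 80.

Li, A. and Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. \emph{J. R. Statist. Soc. B} 81.

Li, Z. (2026). Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.

Nagda, A. and Raghavendra, P. (2025). On optimal distinguishers for planted clique. Preprint.

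Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.

Roeder, K. and Wasserman, L. (2009). Genome-wide significance levels and weighted hypothesis testing. \emph{Statist. Sci.} 24.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50.

Spj{\o}tvoll, E. (1972). On the optimality of some multiple comparison procedures. \emph{Ann. Math. Statist.} 43.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Yi, X., Wang, Z., Yang, Z., Caramanis, C. and Liu, H. (2016). More supervision, less computation: statistical-computational tradeoffs in weakly supervised learning. \emph{NeurIPS}.

Zhou, H., Zhang, X. and Chen, J. (2021). Covariate adaptive familywise error rate control for genome-wide association studies. \emph{Biometrika} 108. arXiv:2011.01107.
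\par}

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\Large\bf Supplementary Material\end{center}

Section \ref{sec-ex} gives the calculations for Example \ref{ex}. Section \ref{sec-inter} contains the reduction, and Section \ref{sec-props} proves the two propositions. Sections \ref{sec-thm1} and \ref{sec-thm2} prove the theorems and the corollary. A quantity is \emph{negligible} if it is $O(m^{-C})$ for every $C$, and an event is \emph{overwhelming} if its complement has negligible probability. Inequalities are asserted for large $m$. The symbols $g$ and $G$, with or without indices, denote independent standard Gaussian vectors and matrices.

\section{More about Example 1}\label{sec-ex}
We have $N_p=s\,\E(q_i\mid H_i=1)$. At the score $\mu+w\sqrt{2\log m}$, the alternative density is of order $m^{-w^2}$ and $q_i$ is of order $1\wedge m^{r_1-a+2w\sqrt{r_1}}$. By Laplace's method the exponent of $N_p$ is
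$$1-a+\max_w\big[-w^2+\{0\wedge(r_1-a+2w\sqrt{r_1})\}\big]=\psi(r_1).$$
The maximizers in the three cases are $\sqrt{r_1}$, $(a-r_1)/(2\sqrt{r_1})$ and $0$. With $\beta$ known, the score and the covariates combine into one sufficient score with squared mean $\mu^2+L$, which gives $N_x$.

For $v>r_1$ we have $F_1(m^{-v})=m^{-(\sqrt v-\sqrt{r_1})^2+o(1)}$. In the numerical case, $S_B$ therefore has exponent $0.6-0.7^2=0.11$. Spreading the budget evenly over $[\sqrt L,\infty)$, which has probability $m^{-0.36+o(1)}$, gives half of the signals the threshold $m^{-0.64+o(1)}$. Hence $S^*$ has exponent at least $0.6-0.5^2=0.35$.

\section{Intermediate results for Proposition 2}\label{sec-inter}

\begin{lemma}\label{lem-hint}
Let $N(l)$ be the value of $N_x$ when $\|\beta\|^2=l$. Then $N(l)\le N(l+a)\le e^aN(l)$ for $a,l\ge0$. In particular, $N_x/e\le N(\|\beta\|^2)\le eN_x$ on $\B$.
\end{lemma}
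\begin{proof}
Increasing $l$ by $a$ amounts to observing $\sqrt aH$ with independent $N(0,1)$ noise. Its likelihood ratio $\Lambda$ has null moments $\E_0\Lambda=1$ and $\E_0\Lambda^2=e^a$. A posterior probability $u$ becomes $u\Lambda/(1-u+u\Lambda)$. This has conditional mean $u$, which gives the first inequality. By convexity of $1/x$, its conditional second moment is
$$u^2\E_0\{\Lambda^2/(1-u+u\Lambda)\}\le u^2\E_0\{(1-u)\Lambda^2+u\Lambda\}\le e^au^2.\qedhere$$
\end{proof}

In the rest of this section, fix $c,C,k$, put $\bar N=N_p\vee1$, and assume $m^c\bar N\le d\le m$. Set
$$\theta=m^{-c/4},\qquad J=\lceil4(C+1)/c\rceil,\qquad\sigma^2=1/(2J+1).$$
In matrix form, $X=H\beta^\T+G$. The next lemma simulates the easily detected part of $X$ and leaves a centred rank-one term. It reveals $H$ and $\beta$ gradually through Gaussian noise, in the spirit of stochastic localization (Eldan, 2013).

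\begin{lemma}\label{lem-peel}
There are a number $v\le L/d$ and a polynomial-time sampler of $(p,u,b,X_0)$, with $u\in[0,1]^m$ and $b\in\mathbb{R}^d$, having two properties.\\
(a) The event $\{\|u\|^2\le2\bar N\log^2m,\ \|b\|\le\theta\}$ is overwhelming.\\
(b) Given the output, draw $H_i\sim\text{Bern}(u_i)$ and $\beta\sim N(b,vI_d)$ independently. Then
$$\big(p,\ \beta,\ X_0+(H-u)(\beta-b)^\T+\sigma G\big)$$
is within total variation distance $o(m^{-C})$ of $(p,\beta,X)$ under the model.
\end{lemma}
\begin{proof}
Draw $(H,p,\beta)$ from the model. For $j=1,\dots,J$, let $A_j=\bar N\theta^{2j-3}$ and $a_j=\theta^{2j}$, and draw in turn
$$\xi_j=\beta+g_j/\sqrt{A_j},\qquad\zeta_j=H+g_j'/\sqrt{a_j}.$$
Let $b_j=\E(\beta\mid\xi_1,\dots,\xi_j)$ and $u_j=\E(H\mid p,\zeta_1,\dots,\zeta_j)$, so that $b_0=0$ and $u_0=q$. Put $u_{-1}=0$, $\delta_j=b_j-b_{j-1}$ and $\Delta_j=u_j-u_{j-1}$. The posterior covariance of $\beta$ is $v_jI_d$, where $v_0=L/d$ and $1/v_j=1/v_{j-1}+A_j$. Take $(u,b,v)=(u_J,b_J,v_J)$. Given $p$ and all the $\xi_j$ and $\zeta_j$, the pair $(H,\beta)$ has the product law in (b).

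We first bound the increments on an overwhelming event. Chernoff's bound gives $\|q\|^2\le\bar N\log^2m$, and all coordinates of the $g_j'$ are at most $\log m$ in absolute value. The likelihood ratio of $\zeta_{ji}$ is then
$$\exp\{a_j(H_i-1/2)+\sqrt{a_j}g'_{ji}\}=1+O(\theta^j\log m),$$
so $|\Delta_{ji}|=O(\theta^j\log m)u_{j-1,i}$ for $j\ge1$. Therefore
\begin{equation}\label{eq-Delta}
\|u_j\|^2\le2\bar N\log^2m,\qquad\|\Delta_j\|^2=O(\bar N\theta^{2j}\log^4m)\qquad(0\le j\le J).
\end{equation}
Also $\delta_j\sim N\{0,(v_{j-1}-v_j)I_d\}$ and $v_{j-1}-v_j\le A_jv_0^2$. Chi-squared concentration and $\bar N/d\le\theta^4$ give
$$\|\delta_j\|^2\le2A_jL^2/d\le2L^2\theta^{2j+1},\qquad\|\beta-b\|^2\le2L.$$
This proves (a). It also shows that
\begin{equation}\label{eq-psd}
\|\Delta_{j-1}\|^2\le\sigma^2A_j,\qquad\|\delta_j\|^2\le\sigma^2a_j\qquad(1\le j\le J).
\end{equation}

Telescoping the matrices $(H-u_{j-1})(\beta-b_j)^\T$ yields
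\begin{equation}\label{eq-tele}
H\beta^\T=\sum_{j=1}^J\{\Delta_{j-1}(\beta-b_{j-1})^\T+(H-u_{j-1})\delta_j^\T\}+\Delta_J(\beta-b)^\T+(H-u)(\beta-b)^\T.
\end{equation}
Define $X_0=\sum_j(P_j+P_j')$, where
$$P_j=\Delta_{j-1}(\xi_j-b_{j-1})^\T+Q_j,\qquad P_j'=(\zeta_j-u_{j-1})\delta_j^\T+Q_j'.$$
Here $Q_j$ has independent $N(0,\sigma^2I_m-\Delta_{j-1}\Delta_{j-1}^\T/A_j)$ columns and $Q_j'$ has independent $N(0,\sigma^2I_d-\delta_j\delta_j^\T/a_j)$ rows, generated from fresh randomness. If the corresponding inequality in (\ref{eq-psd}) fails, set $P_j$ or $P_j'$ to zero. The output depends on $(H,\beta)$ only through $p$ and the $\xi_j,\zeta_j$. Redrawing $(H,\beta)$ as in (b) thus leaves the joint law unchanged, and it suffices to verify (b) for the original pair.

Let $E_j=P_j-\Delta_{j-1}(\beta-b_{j-1})^\T$ and $E_j'=P_j'-(H-u_{j-1})\delta_j^\T$. When the corresponding inequality in (\ref{eq-psd}) fails, define the matrix instead to have fresh $N(0,\sigma^2)$ entries. The vector $\Delta_{j-1}$ is determined before $g_j$ is drawn, and $\delta_j$ before $g_j'$. Hence each of $E_1,E_1',\dots,E_J,E_J'$ has independent $N(0,\sigma^2)$ entries, conditionally on $(H,p,\beta)$ and on everything drawn before it. It follows that $\sum_j(E_j+E_j')+\sigma G$ is standard Gaussian and independent of $(H,p,\beta)$.

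By (\ref{eq-tele}), on an overwhelming event the matrix in (b) equals $H\beta^\T$ plus this noise, minus $\Delta_J(\beta-b)^\T$. By (\ref{eq-Delta}), the last term has Frobenius norm $O(\sqrt m\,\theta^J\log^3m)=o(m^{-C})$. Conditionally on everything but $G$, removing it changes the law by $o(m^{-C})$ in total variation.
\end{proof}

We now obtain the centred term from a planted array. Multiplying by a design matrix and then adding noise to restore isotropy is due to Brennan and Bresler (2020), and Bresler and Jiang (2023) use centring to reduce the norm of the design. Since the $u_i$ may range over many orders of magnitude, we use arrays with several scales. Put
$$r=\lceil10/c\rceil,\qquad n=\lceil m^{1/r}\rceil,\qquad\nu=\lceil n^{1+1/r}\rceil,\qquad M=\bar N^{1/2}m^{2/r},\qquad\tau=\log^{-3}m.$$
Let $\ell$ be the least integer with $m^{\ell/r}\ge Mm^{1/r}$, and let $K=n^\ell$. As $c\le1$ and $\bar N\le m$, we have $\ell\le r$. Moreover $(\nu/n)^r=O(m^{1/r})$, $\nu\le m^{2/r}\le M$, and
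\begin{equation}\label{eq-sizes}
K\ge Mm^{1/r},\qquad(n\nu)^\ell=K^2(\nu/n)^\ell=O(\bar Nm^{9/r})\le d.
\end{equation}
An \emph{array} has $(n\nu)^\ell$ columns. Its rows are one special row and, for each $j=1,\dots,r$, $n^j$ \emph{cells} of $\nu^j$ rows each. A null array has independent $N(0,1)$ entries. A planted array has $\tau$ added to the entries in $\Omega\times T$. Here $T$ is a set of $K$ columns, and $\Omega$ consists of the special row and one row from each cell.

\begin{lemma}\label{lem-plant}
Let $\|u\|^2\le2\bar N\log^2m$. There is a polynomial-time randomized map from $(u,b)$ and an array to a pair $(X_1,z)$ whose law, up to a negligible total variation distance, is that of
\begin{align*}
&\big((H-u)(\beta-b)^\T+\sigma G,\ \sqrt k\beta+g\big)&&\text{for a planted array},\\
&\big(\sigma G,\ \sqrt kb+g\big)&&\text{for a null array},
\end{align*}
with $(H,\beta)$ as in Lemma \ref{lem-peel}(b). The law of the output does not depend on $\Omega$ or $T$.
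\end{lemma}
\begin{proof}
Let the level of hypothesis $i$ be the largest $j\le r$ with $u_i\nu^j\le M$. It is at least one because $\nu\le M$. For $j<r$, the $u_i$ at level $j$ exceed $M\nu^{-j-1}$, so their sum is at most $\|u\|^2\nu^{j+1}/M$. Distribute these hypotheses among $n^j$ blocks, always adding the next one to the block with the smallest sum. Every block then has
$$\sum u_i\le1+\|u\|^2\nu(\nu/n)^j/M=1+O(\bar Nm^{3/r}\log^2m)/M\le M.$$
At level $r$, use $n^r\ge m$ blocks with at most one hypothesis each. Pair the blocks with the cells of the same level.

Let $W$ have rows indexed by hypotheses and columns indexed by the non-special rows of the array. Its submatrix for a paired block and cell has independent columns, each distributed as $(H_i-u_i)$ over the block. These submatrices are independent, and all other entries are zero. By Chernoff's bound, it is overwhelming that every column has squared norm at most $3M$. Within a submatrix at level $j$, the covariance matrices of the columns sum to at most $\nu^j(\max u_i)I\preceq MI$.

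The matrix Chernoff inequality (Tropp, 2012) states that, for independent positive semidefinite matrices of dimension at most $m$ and norm at most $\lambda_1$ whose means have a sum of norm at most $\lambda_2$, the sum has norm at least $x\ge\lambda_2$ with probability at most $m(e\lambda_2/x)^{x/\lambda_1}$. Apply it to the outer products of the columns, set to zero when their norm exceeds $3M$, with $x=3M\log m$. Since $W$ is block diagonal, $\|W\|^2\le3M\log m$ is overwhelming.

Let $B$ be an independent $d\times(n\nu)^\ell$ matrix with independent $N(0,v/K)$ entries. A standard Gaussian matrix with both dimensions at most $d$ has norm above $3\sqrt d$ with probability at most $e^{-d/2}$. So $\|B\|^2\le9L/K$ is overwhelming by (\ref{eq-sizes}).

Write $Y_0^\T$ for the special row and $Y$ for the rest of the array. Form $WYB^\T/\tau$ and $\sqrt k(b+BY_0/\tau)$. Given $W$ and $B$, these are independent Gaussian arrays with known covariances. The norms of the covariances are at most $27ML\log^7m/K$ and $9kL\log^6m/K$, and both tend to zero. Add independent Gaussian noise to bring the covariances to $\sigma^2I$ and $I$, and call the results $X_1$ and $z$. Output zero if a norm bound fails.

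For a null array the means are $0$ and $\sqrt kb$. For a planted array they are $(H-u)(\beta-b)^\T$ and $\sqrt k\beta$, where $H=u+W1_\Omega$ and $\beta=b+B1_T$. This pair has the required law because $\Omega$ selects one column of $W$ per cell and $|T|=K$. Finally, the columns of $B$ are exchangeable, as are the columns of $W$ within each cell, which proves the last assertion.
\end{proof}

The next lemma turns Assumption \ref{ass-hpc} into a statement about rare events. For other forms of hardness amplification for planted clique, see Hirahara and Shimizu (2024) and Nagda and Raghavendra (2025).

\begin{lemma}\label{lem-amp}
Let a polynomial-time test accept a null array with probability $P_0$ and every planted array with probability $P_1$. Under Assumption \ref{ass-hpc}, $P_1\simeq P_0$.
\end{lemma}
\begin{proof}
Take a hypergraph of order $h=2r$ with $\kappa=h(n+1)$ parts of size $\nu$. Then $\nu\ge\kappa^{1+1/(2r)}$, and $m$ and $\kappa\nu$ are polynomially related.

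First make the entries Gaussian, following Ma and Wu (2015). Let $\phi$ be the standard normal density and $\tau_0=1/\log m$. Replace each present hyperedge by an $N(\tau_0,1)$ variable. Replace each absent one by a variable with density proportional to $\{2\phi(x)-\phi(x-\tau_0)\}_+$, drawn by rejection from $\phi$ with at most $m$ attempts. The expression in braces is negative only for $x>\log2\cdot\log m$. Up to a negligible total variation distance, the result $Y^\circ$ therefore has independent unit-variance normal entries given the clique, with mean $\tau_0$ inside the clique and zero elsewhere. Under the null law all means are zero.

Divide the parts into $h$ groups of $n$ parts and $h$ further parts. An \emph{anchor} $a=(a_1,\dots,a_h)$ is a choice of one vertex from each further part. Index the columns of an array by tuples with one vertex from each of the groups $1,\dots,\ell$. Index the rows at level $j$ by tuples with one vertex from each of the groups $\ell+1,\dots,\ell+j$, the special row being $j=0$. A cell consists of the tuples whose vertices lie in given parts. To a row at level $j$ and a column, assign the entry of
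$$\varrho Y^\circ+(1-\varrho^2)^{1/2}G,\qquad\varrho=\log^{-2}m,$$
at the set formed by their vertices and $a_{\ell+j+1},\dots,a_h$. These sets are distinct. Under the null law every anchor gives a null array. Under the planted law, the anchor contained in the clique gives a planted array with signal $\varrho\tau_0=\tau$.

Let $D\in\{0,1\}$ be the output of the test on this array, and put $\Psi_a(Y^\circ)=\E(D\mid Y^\circ)+m^{-C}$. Its derivative in a unit direction $e$ is $\varrho(1-\varrho^2)^{-1/2}\E(D\langle e,G\rangle\mid Y^\circ)$. With $x=(2C\log m)^{1/2}$,
$$\E(D\langle e,G\rangle\mid Y^\circ)\le x\,\E(D\mid Y^\circ)+\phi(x)\le x\Psi_a(Y^\circ).$$
Thus $\log\Psi_a$ is Lipschitz with constant $\lambda=O(\log^{-3/2}m)$. Gaussian concentration gives
$$\P(|\log\Psi_a-\E\log\Psi_a|>\eta)\le2e^{-\eta^2/(2\lambda^2)},\qquad0\le\log\E\Psi_a-\E\log\Psi_a\le\lambda^2/2,$$
where under the planted law we condition on the clique. For fixed $\eta>0$, it is therefore overwhelming that $\Psi_a$ is within a factor $e^{\eta}$ of its mean. By Hoeffding's inequality, $\lceil m^{2C+1}\rceil$ independent runs on the same $Y^\circ$ estimate $\Psi_a$ within a further factor $e^\eta$, again on an overwhelming event.

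Suppose that $|\log\{(P_1+m^{-C})/(P_0+m^{-C})\}|\ge5\eta$ for infinitely many $m$. Estimate $\Psi_a$ for each of the $\nu^h=m^{O(1)}$ anchors. Declare the hypergraph planted if some estimate differs from $P_0+m^{-C}$ by a factor greater than $e^{2\eta}$. This takes polynomial time, and both error probabilities vanish along those $m$. This contradicts Assumption \ref{ass-hpc}.
\end{proof}

\section{Proofs of Propositions 1 and 2}\label{sec-props}

\begin{proof}[Proof of Proposition \ref{pro-valid}]
Each $\hat t_i$ is a function of the covariates and the p-values of the other fold, and the thresholds of each fold sum to at most $\alpha/2$. Hence $\E V\le\sum_i\E\hat t_i\le\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro-key}, case (B)]
Given an array, generate $(p,u,b,X_0)$ by Lemma \ref{lem-peel} and $(X_1,z)$ by Lemma \ref{lem-plant}, with output zero if the bound on $\|u\|$ fails. Consider the two tests $D(p,X_0+X_1,z)$ and $D(p,X_0+X_1,g')$, where $g'$ is fresh. On a planted array, their acceptance probabilities are the two sides of (\ref{eq-key}) up to $o(m^{-C})$. On a null array they are, up to negligible terms,
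$$\P\{D(p,X_0+\sigma G,\sqrt kb+g)=1\}\quad\text{and}\quad\P\{D(p,X_0+\sigma G,g)=1\}.$$
The likelihood ratio between these two experiments is $\exp(\sqrt kb^\T z-k\|b\|^2/2)$, where $z$ is the last argument. It equals $1+o(1)$ on $\{\|b\|\le\theta,\ |b^\T z|\le\theta\log m\}$, which is overwhelming in both. So the two null probabilities are related by $\simeq$. Applying Lemma \ref{lem-amp} to each test proves (\ref{eq-key}).
\end{proof}

For the remaining proofs, write $\Lambda_\beta=\exp(\beta^\T x-\|\beta\|^2/2)$ for one observation $(p,x)$. Its density relative to the case $\beta=0$ is $\rho_\beta=1-q+q\Lambda_\beta$, and $\tilde q=q\Lambda_\beta/\rho_\beta$ is the probability of $H=1$ given $(p,x,\beta)$.

\begin{proof}[Proof of Proposition \ref{pro-key}, case (A)]
Now let $\bar N=N_x\vee1$. We first bound the posterior density of $\beta$. We have
\begin{equation}\label{eq-log}
\log\rho_\beta\le(\tilde q-q)+4\tilde q^2(1+\log_+\Lambda_\beta).
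\end{equation}
For $\tilde q\le1/2$, this follows from $\rho_\beta=(1-q)/(1-\tilde q)$ and $-\log(1-\tilde q)\le\tilde q+\tilde q^2$. For $\tilde q>1/2$, it follows from $\rho_\beta\le1\vee\Lambda_\beta$.

It is overwhelming that $\beta\in\B$ and that $\log\Lambda_\beta(x_i)\le2\log^2m$ for all $i$. Given $\beta\in\B$, the variables $\tilde q_i-q_i$ are independent, centred and bounded by one. By Lemma \ref{lem-hint}, $\sum\E(\tilde q_i-q_i)^2\le\sum\E\tilde q_i^2\le e\bar N$. By Bernstein's inequality, it is overwhelming that $\sum(\tilde q_i-q_i)$ and $\sum\tilde q_i^2$ are at most $\bar N\log^2m$. Then (\ref{eq-log}) bounds $\mathcal L(\beta)=\prod_i\rho_\beta(p_i,x_i)$ by $\exp\{O(\bar N\log^4m)\}$.

Let $\Pi$ be the prior. Since $\int\mathcal L\,d\Pi$ is the density of the data relative to $\beta=0$, it is below $e^{-\log^2m}$ with probability at most $e^{-\log^2m}$. Let $w=\mathcal L/\int\mathcal L\,d\Pi$ be the posterior density, and let
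$$w'=w\,\I\{w\le\exp(\bar N\log^5m),\ \beta\in\B\}.$$
We have shown that $\E\int(w-w')\,d\Pi$ is negligible.

For fixed $a>0$, define
$$\Gamma_a(g)=\int w'(\beta)\big(e^{\sqrt a\beta^\T g-a\|\beta\|^2/2}-1\big)\,d\Pi(\beta).$$
Taking norms with respect to $g$,
$$\|\Gamma_a\|_2^2=\iint w'(\beta)w'(\beta')(e^{a\beta^\T\beta'}-1)\,d\Pi(\beta)\,d\Pi(\beta').$$
Let $\delta=m^{-c/4}$. The region $\beta^\T\beta'\le\delta$ contributes at most $e^{a\delta}-1$. For $\beta'\in\B$ and $\beta\sim\Pi$, the product $\beta^\T\beta'$ is centred normal with variance at most $2L^2/d$. By the Cauchy--Schwarz inequality, the other region contributes at most $2\exp\{2\bar N\log^5m-\delta^2d/(8L^2)\}$. This is negligible because $\delta^2d\ge m^{c/2}\bar N$. Hence $\|\Gamma_a\|_2=O(m^{-c/8})$, uniformly in the data.

Let $T_\varrho f(g)=\E[f\{\varrho g+(1-\varrho^2)^{1/2}g'\}\mid g]$. Gaussian hypercontractivity (Nelson, 1973) states that $\|T_\varrho f\|_j\le\|f\|_2$ for $j\ge2$ and $\varrho^2=1/(j-1)$. Since $T_\varrho\Gamma_a=\Gamma_{\varrho^2a}$, we get $\|\Gamma_k\|_j=O(m^{-c/8})$ for each fixed $j$. Let $P_1$ and $P_0$ be the left and right sides of (\ref{eq-key}). Up to a negligible term, $P_1-P_0=\E\{D(p,X,g)\Gamma_k(g)\}$. By H\"older's inequality this is
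$$O(m^{-c/8})P_0^{1-1/j}=O(m^{C/j-c/8})(P_0+m^{-C}).$$
Taking $j>8C/c$ finishes the proof.
\end{proof}

\section{Proof of Theorem 1}\label{sec-thm1}

\begin{proof}
\emph{The function $t$.} Start from a near-maximizer in (\ref{eq-oracle}). Setting it to zero outside $[-2\log m,2\log m]$ loses $o(1)$ discoveries. Setting it to zero where it exceeds $(S^*)^{-1/2}$ loses at most $\alpha(S^*)^{1/2}$, by Markov's inequality and the constraint. Then replace it by its averages over $m$ equal subintervals. The two normal densities vary by a factor $1+o(1)$ on each of them. So the budget changes by a factor $1+o(1)$, and by Jensen's inequality the objective retains a fraction $1-o(1)$.

\emph{From direction to power.} Call $\hat e$ good if $|\hat e^\T\beta-\sqrt L|\le2\log^{-2}m$, and condition on a good $\hat e$. On $[-3\log m,3\log m]$, the conditional density of $\hat e^\T x_i$ given $H_i$ is then within a factor $1+o(1)$ of that of $Z+H_i\sqrt L$. The sum of the $t(\hat e^\T x_j)$ over $j\ne i$ in the fold has mean at most $\alpha/2+o(1)$ and variance $O(\sup t)=o(1)$. Thus $\hat t_i\ge\{1-o(1)\}t(\hat e^\T x_i)$ on an event that has probability $1-o(1)$ and is independent of $(H_i,p_i,x_i)$. Since $F_1(ax)\ge aF_1(x)$ for $0\le a\le1$, the fold has at least $\{1/2-o(1)\}S^*$ expected true rejections. For (i) and (ii), it remains to show that $\hat e$ is good with probability tending to one.

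(i) We have $\sum q_ix_i=(\sum q_iH_i)\beta+(\sum q_i^2)^{1/2}g$. Both scalar sums have mean $N_p/2\to\infty$ and variance at most $N_p/2$. The angle between $\hat e$ and $\beta$ is therefore $O_\P\{(d/N_p)^{1/2}\}=O_\P(m^{-c/2})$, which suffices.

(ii) Let $\beta,\beta'\in\B$ satisfy $\|\beta-\beta'\|\ge\delta=m^{-c/8}$, labelled so that $\|\beta\|\ge\|\beta'\|$. Let $\mathcal A=\{\Lambda_{\beta'}\le e^{-\delta^2/2}\Lambda_\beta\}$. On $\mathcal A$ we have $\rho_{\beta'}\le\rho_\beta$. With $\E_0$ denoting expectation when the shift is zero,
$$\E_0(\sqrt{\rho_\beta}-\sqrt{\rho_{\beta'}})^2\ge\frac{(1-e^{-\delta^2/2})^2}4\,\E_0\Big(\frac{q^2\Lambda_\beta^2}{\rho_\beta}\I_{\mathcal A}\Big)\ge\frac{\delta^4}{64}\,\varepsilon\,\E_\beta(\tilde q\,\I_{\mathcal A}\mid H=1).$$
At $x=\beta+g$, the event $\mathcal A$ is $\{(\beta-\beta')^\T g\ge0\}$ and has probability $1/2$. Since $(\beta-\beta')^\T\beta\ge0$, its conditional probability given $\beta^\T g$ is non-decreasing, and so is $\tilde q$. By Chebyshev's association inequality, the last expectation is at least $\E_\beta(\tilde q\mid H=1)/2$. Now $\varepsilon\E_\beta(\tilde q\mid H=1)=\E_\beta\tilde q^2$, so Lemma \ref{lem-hint} bounds the squared Hellinger distance below by $\delta^4N_x/(128em)$.

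Moving the true $\beta$ to the nearest point of the net changes the law of the sample by $O(m^{-1/2})$ in total variation. After this change, apply Markov's inequality to the square root of the likelihood ratio. Some point at distance at least $\delta$ maximizes the likelihood with probability at most
$$\exp\{O(d\log m)-\delta^4N_x/(512e)\}\to0.$$
So $\hat e$ is good with probability tending to one.

(iii) Let $F(x)=(1-\varepsilon)x+\varepsilon F_1(x)$ and $N_j=m\varepsilon^2F_1(2^{-j})^2/F(2^{-j})$. For $p_i\in(2^{-j-1},2^{-j}]$, monotonicity of $f_1$ and concavity of $F$ give
$$q_i\le\varepsilon F_1(p_i)/F(p_i)\le2\varepsilon F_1(2^{-j})/F(2^{-j}).$$
Also $sF_1(2^{-J_0})\le N_{J_0}+1$, because $mF(2^{-J_0})\le1+sF_1(2^{-J_0})$. Hence $N_p=s\E(q_i\mid H_i=1)\le1+2\sum_jN_j$, and some $j$ has $N_j\ge m^{c/2}d$. For this $j$, the sum defining $\hat e_j$ is $n_1\beta+\sqrt{n_2}g$. Here $n_1\le n_2$ are binomial with means $sF_1(2^{-j})/2\ge N_j/2$ and $mF(2^{-j})/2$. Thus $n_1^2/n_2=\{1/2+o_\P(1)\}N_j$, and $\hat e_j$ is good with probability tending to one.

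The probability of $H=1$ given $Z+H\sqrt L$ is increasing. By the Hardy--Littlewood rearrangement inequality, (\ref{eq-oracle}) may be restricted to non-decreasing functions. Every feasible one is bounded by
$$\bar t(x)=1/\{1\vee m\P(Z+H\sqrt L\ge x)\},$$
so $S^*\le s\E F_1\{\bar t(Z+\sqrt L)\}$. Given a good $\hat e_j$ and $\hat e_j^\T x_i=x$ with $|x|\le2\log m$, the expected rank is at most
$$1+o(1)+\{1/2+o(1)\}m\P(Z+H\sqrt L\ge x)\le2/\bar t(x).$$
So $r_{ij}\le4/\bar t(x)$ with probability at least $1/2$, independently of $p_i$. In that case $\hat t_i$ is at least a constant times $\alpha\bar t(x)/\log^2m$. Concavity of $F_1$ and the density comparison above complete the proof.
\end{proof}

\section{Proofs of Theorem 2 and Corollary 1}\label{sec-thm2}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Given $p$, draw $H_i'\sim\text{Bern}(q_i)$ independently of each other and of everything else. Scoring $\R$ against $H'$ gives the same law as scoring the covariate-free version against $H$. We use this representation of $S'$ and $V'$.

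\emph{A comparison for $k$ labels.} Let $\mathcal I$ be a uniformly random set of $k$ indices. Let $\varphi\in[0,1]$ be computed from $(p,X,\mathcal I)$ and the randomness of the procedure, in polynomial time in case (B). We claim that, for $h\in\{0,1\}$,
\begin{equation}\label{eq-labels}
\E\{\varphi\,\I(H_i=h\text{ for all }i\in\mathcal I)\}\simeq\E\{\varphi\,\I(H_i'=h\text{ for all }i\in\mathcal I)\}.
\end{equation}
Construct a test of $(p,X,z)$ as follows. Put $z_i=z/\sqrt k+g_i-\bar g$ for $i\in\mathcal I$, where $\bar g$ is the average of these $g_i$. The $z_i$ are independent $N(\beta,I_d)$ vectors if $z=\sqrt k\beta+g$, and independent $N(0,I_d)$ vectors if $z=g$. Discard the observations in $\mathcal I$ and draw new triples $(H_i,p_i,H_i')$ for them. Set $x_i=z_i$ if $H_i=1$, and let $x_i$ be fresh standard normal otherwise. Accept with probability $\varphi$ times either one of the two indicators in (\ref{eq-labels}).

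When $z=\sqrt k\beta+g$, the new data follow the model, so the two tests accept with the probabilities in (\ref{eq-labels}). When $z=g$, the new $x_i$ are independent of the new labels, and $(p_i,H_i)$ has the same law as $(p_i,H_i')$. The two tests then accept with equal probability. Proposition \ref{pro-key} proves the claim.

Take $C=k+1$ and $\varphi=\I(\mathcal I\subseteq\R)$, and multiply by $\binom mk$. For each fixed $k$,
\begin{equation}\label{eq-mom}
\E\binom Vk=\{1+o(1)\}\E\binom{V'}k+o(1),
\end{equation}
and the same holds for $S$. The choice $k=1$ and $\varphi=\I(\mathcal I\subseteq\R)/(R\vee1)$ gives the assertion on the FDR.

\emph{The FWER.} Let $\lambda=\sum_{i\in\R}(1-q_i)$ and fix $\omega>0$. Suppose first that $\lambda\le\omega+1$ always. Then $\E\binom{V'}k\le(\omega+1)^k/k!$. The Bonferroni inequalities give
$$\Big|\P(V=0)-\sum_{j<k}(-1)^j\E\binom Vj\Big|\le\E\binom Vk,$$
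and likewise for $V'$. Using (\ref{eq-mom}) and letting first $m$ and then $k$ tend to infinity, we obtain $\P(V=0)-\P(V'=0)\to0$.

For a general procedure, apply this to two modifications, both of which preserve polynomial time. The first rejects $\R$ if $\lambda<\omega$, and nothing otherwise. It gives
$$\P(V=0,\lambda<\omega)-\P(V'=0,\lambda<\omega)\to0.$$
The second rejects nothing if $\lambda<\omega$. Otherwise it rejects the shortest initial segment of $\R$ on which $\sum(1-q_i)\ge\omega$. All $H_i'$ on that segment equal one with conditional probability $\prod q_i\le e^{-\omega}$, so
\begin{equation}\label{eq-tail}
\P(V=0,\lambda\ge\omega)\le e^{-\omega}+o(1).
\end{equation}
The same bound holds for $V'$. Letting $\omega\to\infty$ completes (i).

(ii) Let $\chi(x)=m^{-1}\sum_i\P(i\in\R\mid p_i=x)$. Then $\E S'=s\int\chi f_1$ and $\E V'=m(1-\varepsilon)\int\chi$. By (i), $\int\chi\le\{1+o(1)\}\alpha/m$. As $f_1$ is non-increasing and $0\le\chi\le1$,
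$$\E S'\le sF_1\Big(\int\chi\Big)\le\{1+o(1)\}S_B.$$
Now apply (i) again.

(iii) If $p_i>1/m$, then $\varepsilon f_1(p_i)\le sF_1(1/m)\le S_B/\alpha$, and so $1-q_i\ge1/(1+2S_B/\alpha)$. Therefore
$$R\le\#\{i:p_i\le1/m\}+\lambda(1+2S_B/\alpha).$$
The first term has mean at most $1+S_B/\alpha$, and $\lambda\,\I(V=0)=O_\P(1)$ by (\ref{eq-tail}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The proof of case (B) of Proposition \ref{pro-key} uses only that the $p_i$ can be sampled, that the $q_i$ can be computed, and that $p_i$ is independent of $x_i$ given $H_i$. It therefore applies with $y_i$ in place of $p_i$. Since $\P(H_i=1\mid y_i)\le\varepsilon/\gamma$, the counterpart of $N_p$ is at most $m\varepsilon^2/\gamma^2$. Thus (\ref{eq-key}) holds for polynomial-time tests of $(y,X,z)$, on replacing $c$ by $c/2$.

For a censored procedure, the event $i\in\R$ depends on the other p-values only through $y$. The tests that prove (\ref{eq-mom}) for $k=1$ generate $p_i$ themselves, so they are of this form. Hence the comparisons of $\E S$ with $\E S'$ and of $\E V$ with $\E V'$ hold, and the proof of Theorem \ref{thm-lower}(ii) applies unchanged.

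For the converse, $\sum x_i=(\sum H_i)\beta+(m/2)^{1/2}g$ within a fold, and $s\to\infty$. Its angle with $\beta$ is $O_\P[\{d/(m\varepsilon^2)\}^{1/2}]=O_\P(m^{-c/2})$. So $\hat e$ is good with probability tending to one, and Section \ref{sec-thm1} gives the result.
\end{proof}

\end{document}
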